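\documentclass[a4paper,11pt]{article}
\usepackage{amsfonts,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\var}{\mathbb{V}\mathrm{ar}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\mem}{\mathsf{m}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\scal}[2]{\langle#1,#2\rangle}

\title{Probability Constraints with Independent Noise Sources:\\ Unbiased Gradients and the Price of Limited Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a stochastic program with one probability constraint. The noise consists of two independent sources with unknown laws, observed through a stream of $n$ samples. We assume that the data are smooth, that the constraint is sensitive to both sources, and that the Lagrangian is strongly convex in the decision with a regular interior saddle point. The two densities are bounded and compactly supported, with Sobolev orders $0\le a\le b$, $b>1$.

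We construct an Arrow-Hurwicz algorithm which retains $M$ bits between samples, $C\log n\le M\le n$. Up to logarithms, its mean square error is at most $n^{-1}+(nM)^{-\kappa}$, where $\kappa=(2a+2b+\varrho)/(2b+\varrho+1)$ and $\varrho$ is a lower bound on the rank of a curvature matrix of the failure surface. For $a>1/2$, we obtain an exactly unbiased estimate of the probability gradient which does not use the laws and has finite variance and finite expected sample size.

We prove a matching minimax lower bound, again up to logarithms, over all $M$-bit algorithms. It holds for every nondegenerate problem whose rougher source is scalar, and more generally when the curvature has maximal rank and $b$ exceeds the dimension of that source. For a scalar rough source, $a=0$ and $b=2$, the known exponent $4/5$ is thus optimal with polylogarithmic memory, whereas about $n^{1/4}$ bits are necessary and sufficient for the rate $1/n$.
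\end{abstract}

\begin{description}
\item[Keywords.] Probability constraints, stochastic approximation, unbiased gradient estimation, memory lower bounds, generalized Radon transform
\end{description}

\section{Introduction}
\subsection{Probability Constraints from a Stream of Samples}
Suppose that a system fails when a quantity $\theta(u,\xi)$, which depends on a decision $u$ and a noise $\xi$, exceeds a threshold $\alpha$. A designer who requires a reliability $\pi$ must solve
\begin{equation}\label{eq-pb}
\min_{u\in U}\ J(u)=\EE\, j(u,\xi)\quad\text{s.t.}\quad P(u)=\PP\big(\theta(u,\xi)\le\alpha\big)\ge\pi\,.
\end{equation}
Often $j$ and $\theta$ are known, while the law of $\xi$ is accessible only through samples.

Andrieu, Cohen and V\'azquez-Abad \cite{acv} treat this situation with a stochastic Arrow-Hurwicz algorithm. The indicator function hidden in $P$ cannot be differentiated, so they use a convolution or a finite difference. Both devices introduce a bias, and their best mean square error (MSE) after $n$ samples is of order $n^{-4/5}$ instead of the usual $1/n$. They leave unbiased estimates for later work. Two questions remain. Can the bias be removed when the law is unknown? And is the loss in the rate due to the problem, or to the use of a recursive algorithm?

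\subsection{Recursive vs.\ Sample-Storing Algorithms}
For a smooth strongly convex expected cost in fixed dimension, discarding each sample after use costs nothing asymptotically: averaged stochastic gradient is efficient \cite{pj}. We shall see that probability constraints behave differently.

In many models the noise is a pair $\xi=(X,Y)$ of independent sources, such as a load and a resistance, or the positions of two vehicles. Then $n$ samples contain $n^2$ valid scenarios $(X_i,Y_{i'})$. The additional scenarios matter because $\nabla P$ is determined by the few that fall close to the failure surface. However, an algorithm can only combine samples of which it remembers something. Its accuracy may therefore depend on its memory.

\subsection{About this Paper}
We quantify this dependence under Assumptions (A1)--(A3) of \S\ref{sec-ass}. They require smooth data, a failure surface which depends on both sources, bounded compactly supported densities of Sobolev orders $a\le b$ with $b>1$, and a strongly convex Lagrangian with a regular interior saddle point. Let $R(n,M)$ be the best worst-case MSE on the solution of \eqref{eq-pb} with $n$ samples and $M$ bits of memory. Let $\varrho\ge0$ be the curvature index of (A1), and set
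\begin{equation}\label{eq-kappa}
\kappa=\frac{2a+2b+\varrho}{2b+\varrho+1}\,.
\end{equation}
For $n$ large and $C\log n\le M\le n$, our main result is
\begin{equation}\label{eq-main}
c\Big(\frac1n+\frac{1}{(nM\log^3n)^{\kappa}}\Big)\le R(n,M)\le C\Big(\frac1n+\frac{\log^5n}{(nM)^{\kappa}}\Big)\,.
\end{equation}
The upper bound (Theorem~\ref{th-upper}) holds for sources of any dimensions. The lower bound (Theorem~\ref{th-lower}) needs a nondegeneracy condition, maximal curvature $\varrho=\dim X-1$, and $b>\dim X$. The last two conditions are automatic when $X$ is scalar.

Observe that $\kappa>1$ exactly when $a>1/2$, whatever the geometry. In that case we answer the first question positively: $\nabla P$ has an unbiased estimate of finite variance and finite expected sample size which does not use the laws (Theorem~\ref{th-unb}). For $a<1/2$, \eqref{eq-main} answers the second question. The data allow the rate $1/n$, but, where the lower bound applies, every algorithm with polylogarithmic memory misses it by a power of $n$.

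We state the assumptions in \S\ref{sec-2} and decompose $\nabla P$ in \S\ref{sec-3}. Gradient estimates are built in \S\ref{sec-4} and inserted into the Arrow-Hurwicz algorithm in \S\ref{sec-5}. The lower bound is proved in \S\ref{sec-6}.

\section{Analysis of the Problem}\label{sec-2}
\subsection{Review of Earlier Work}
The convolution method of \cite{acv} is a mollifier technique \cite{enw}; see \cite{kl} for a later stochastic approximation method based on smoothing. Unbiased estimates obtained by integration by parts, such as those of \cite{peng}, use the density of $\xi$. If that density is unknown and only assumed H\"older of order $s$, its integral over a hypersurface cannot be estimated with an MSE better than $n^{-2s/(2s+1)}$ \cite{cg}. Since $\nabla P$ is such an integral, some structure is needed to reach $1/n$.

Statisticians know that independence provides such a structure. The density of a function of several independent observations can be estimated with MSE $\mathrm O(1/n)$ by U-statistics \cite{frees,gm}, and related phenomena occur for quadratic functionals \cite{br} and rank correlation estimators \cite{sherman}. Our estimate of \S\ref{sec-recomb} applies this idea. Those works place no limit on memory. Our second estimate combines the inner product sketch of \cite{ams,agms} with a decomposition of the failure surface operator, and we remove its bias by the randomization of \cite{mcleish,rg}.

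Memory lower bounds are known for regression in high dimension \cite{ssv}. The result closest to ours is the bound for uniformity testing in \cite{dgkr}. There, a vector of hidden signs affects the samples under only one of two hypotheses, and an algorithm gains little at each step because it remembers few signs. In our problem one source keeps revealing the signs under \emph{both} hypotheses, so that argument does not apply directly. We use a dyadic decomposition of time, in the spirit of the information transfer method \cite{pd}, together with a reweighting of the unrevealed signs. To our knowledge, neither \eqref{eq-main} nor Theorem~\ref{th-unb} was known.

\subsection{Assumptions}\label{sec-ass}
The sources $X$ and $Y$ are independent, with densities $p$ and $q$ supported in $[-1,1]^{m_1}$ and $[-1,1]^{m_2}$. Let $\Omega$ be the product of these cubes. We embed each cube in a torus of side $4$, on which the Sobolev spaces $H^s$ are defined.

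Let $U\subset\RR^d$ be compact and convex, let $\Lambda\subset\RR_+$ be a compact interval, and put $\ZZ=U\times\Lambda$. The Lagrangian is $\mathcal L(u,\lambda)=J(u)+\lambda(\pi-P(u))$. For $z=(u,\lambda)$, the Arrow-Hurwicz field is
\[
\Psi(z)=\big(\nabla J(u)-\lambda\nabla P(u),\ P(u)-\pi\big)\,.
\]
\begin{description}
\item[(A1)] The functions $j$ and $\theta$ are $C^\infty$. At every point of $U\times\Omega$ where $\theta=\alpha$, the gradients $\nabla_x\theta$ and $\nabla_y\theta$ are nonzero, and
\[
\mathcal M=\begin{pmatrix}\theta-\alpha&\nabla_y\theta^\top\\ \nabla_x\theta&\nabla^2_{xy}\theta\end{pmatrix}
\]
has rank at least $\varrho+2$, where $\varrho\ge0$ is an integer.
\item[(A2)] The norms $\|p\|_\infty$, $\|q\|_\infty$, $\|p\|_{H^a}$, $\|q\|_{H^b}$ are at most $L$, where $0\le a\le b$ and $b>1$.
\item[(A3)] The field $\Psi$ has a zero $z^\sharp=(u^\sharp,\lambda^\sharp)\in\ZZ$ at distance at least $\delta>0$ from the boundary of $\ZZ$. Moreover $|\nabla P(u^\sharp)|\ge\delta$, and $\nabla^2_{uu}\mathcal L\succeq\delta I$ on $\ZZ$.
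\end{description}
The rank condition always holds with $\varrho=0$ when both gradients are nonzero, and the largest possible value is $\min(m_1,m_2)-1$. The matrix $\mathcal M$ defines the rotational curvature of Phong and Stein \cite{ps}.

Under (A3), $z^\sharp$ is a saddle point and $u^\sharp$ is the unique solution of \eqref{eq-pb}. The stability conditions of \cite[\S5.4]{acv} give (A3) on a small enough neighborhood of an interior solution with a positive multiplier. We do not address the global nonconvexity of probability constraints.

Let $\QQ$ be the set of pairs $(p,q)$ satisfying (A2) and (A3). Everything except $(p,q)$ is known to the algorithm. The letters $c$ and $C$ denote positive constants depending only on these known data, and in \S\ref{sec-6} also on a reference pair.

\subsection{Algorithms with Limited Memory}
An \emph{$M$-bit algorithm} reads independent samples $\xi^1,\dots,\xi^n$ and updates a state
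\[
\mem_t=\Phi_t(\mem_{t-1},\xi^t,\omega)\in\{0,1\}^M\,.
\]
The maps $\Phi_t$ are arbitrary measurable maps, and $\omega$ is a random string independent of the samples. The output $\widehat u$ is a function of $(\mem_n,\omega)$. Only the information carried from one sample to the next is counted; computation within a step is free. We define
\[
R(n,M)=\inf_{\text{$M$-bit algorithms}}\ \sup_{(p,q)\in\QQ}\EE|\widehat u-u^\sharp|^2\,.
\]
A recursion on a fixed number of variables, each stored with $\mathrm O(\log n)$ digits, has $M=\mathrm O(\log n)$. This covers the algorithms of \cite{acv} run in such a precision, with or without averaging or momentum.

\subsection{An Example}\label{sec-ex}
Take scalar sources and $\theta(u,x,y)=(1+u_1)x-y-u_2$, with $\alpha=0$ and $\pi=1/2$. Let $U$ be the disc of radius $1/2$ centered at $0$, and $\Lambda=[0,2]$. Then (A1) holds with $\varrho=0$.

Let $p=q=p_0$ be smooth, even, and positive on $(-1,1)$. We have $P(0)=1/2$ and $\nabla P(0)=(0,\|p_0\|_2^2)$. With $j=A|u|^2+\|p_0\|_2^2\,u_2$ and $A$ large, (A2) and (A3) hold for suitable $L$ and $\delta$, with $u^\sharp=0$ and $\lambda^\sharp=1$.

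A curved example is the separation constraint $\theta=-|x-y+u|^2$ with $\alpha<0$ and $x,y\in\RR^m$. It satisfies (A1) with $\varrho=m-1$.

\section{Structure of the Probability Function Gradient}\label{sec-3}
Write $\vartheta=\theta(u,\cdot,\cdot)-\alpha$. Choose a smooth cutoff $\chi(u,x,y)$ equal to $1$ near the compact set $\{\theta=\alpha\}\cap(U\times\Omega)$. We take its support so close to that set that $(x,y)$ stays inside $(-2,2)^{m_1+m_2}$ and the gradient and rank conditions of (A1) hold on it. For a smooth weight $w$ supported in the support of $\chi$, define
\[
B_w(f,g)=\int_{\{\vartheta=0\}}f(x)\,g(y)\,w\,\frac{dS}{|\nabla\vartheta|}\,.
\]

Let $h(s)=\int e^{its}\beta_0(t)\,dt$, where $\beta_0\in C_c^\infty(\RR)$ is real, even and constant near $0$, and is normalized so that $\int h=1$. Put $h_\ell(s)=2^\ell h(2^\ell s)$. The kernel $w\,h_\ell(\vartheta)$ is a convolution approximation of $B_w$ with bandwidth $2^{-\ell}$. We set $T_0=w\,h_0(\vartheta)$ and, for $\ell\ge1$ and $N=2^\ell$,
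\begin{equation}\label{eq-T}
T_\ell=w\,(h_\ell-h_{\ell-1})(\vartheta)=Nw\int e^{iNt\vartheta}\beta(t)\,dt\,,\qquad\beta(t)=\beta_0(t)-\beta_0(2t)\,.
\end{equation}
Note that $\beta$ vanishes near $0$. We identify kernels with integral operators.

Let $\Pi_\ell$ be the orthogonal projection, in either variable, onto the frequencies of modulus in $[N/C_0,C_0N]$, where $C_0$ is a large constant. Set $S_\ell=\Pi_\ell T_\ell\Pi_\ell$.

\begin{lemma}\label{lem-dec}
Assume \emph{(A1)}. Uniformly in $u\in U$, for $\ell\ge1$, $N=2^\ell$ and every integer $r\ge0$,
\begin{equation}\label{eq-dec}
\|S_\ell\|_{\mathrm{HS}}^2\le CN\,,\qquad\|S_\ell\|_{L^2\to L^2}\le CN^{-\varrho/2}\,,\qquad\|T_\ell-S_\ell\|_{C^r}\le C_rN^{-r}\,.
\end{equation}
Hence $S_0=T_0+\sum_{\ell\ge1}(T_\ell-S_\ell)$ is a smooth kernel, $B_w(f,g)=\sum_{\ell\ge0}\scal{f}{S_\ell g}$, and, for every real $s$,
\begin{equation}\label{eq-sob}
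|B_w(f,g)|\le C_s\,\|f\|_{H^s}\|g\|_{H^{-s-\varrho/2}}\,.
\end{equation}
\end{lemma}
\begin{proof}
The coarea formula gives $\iint T_\ell^2\le CN$, which proves the first bound.

For the second we use H\"ormander's theorem \cite{hor}, \cite[Chap.~IX, \S1]{stein}. An integral operator with kernel $e^{iN\Phi}A$, where $\Phi$ is smooth and real and $A\in C_c^\infty$, has $L^2$ norm $\mathrm O(N^{-r/2})$ if the mixed Hessian of $\Phi$ has rank at least $r$ on the support of $A$. The bound is uniform over compact families. The theorem is usually stated for an invertible $r\times r$ Hessian; the general case follows by localizing and freezing the variables outside a nonzero minor.

We apply it with the usual lifting \cite[Chap.~XI, \S3]{stein}. Take $\chi_1\in C_c^\infty(1,2)$ with integral $1$. Substituting $t=x_0y_0$ in \eqref{eq-T} gives
\[
\scal{f}{T_\ell g}=N\int e^{iNx_0y_0\vartheta}\,\chi_1(x_0)\,x_0\,\beta(x_0y_0)\,w\,f(x)g(y)\,dx_0\,dx\,dy_0\,dy\,.
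\]
The mixed Hessian of the phase in $(x_0,x)$ and $(y_0,y)$ is $\mathrm{diag}(1,x_0I)\,\mathcal M\,\mathrm{diag}(1,y_0I)$. Its rank is at least $\varrho+2$, so $\|T_\ell\|\le CN^{1-(\varrho+2)/2}$.

For the third bound, consider the Fourier coefficient of $T_\ell$ at frequencies $(k_1,k_2)$. It is an integral with phase $Nt\vartheta-k_1\cdot x-k_2\cdot y$. If $|k_1|\notin[N/C_0,C_0N]$, the $x$-gradient of this phase has size at least $c(N+|k_1|)$. The same holds with $y$ and $k_2$. By repeated integration by parts, every coefficient removed by the projections is $\mathrm O\big((N+|k_1|+|k_2|)^{-r}\big)$ for all $r$.

Finally, $\sum_{\ell'\le\ell}T_{\ell'}=w\,h_\ell(\vartheta)$ tends to $B_w$ on smooth functions. Each frequency is retained by a bounded number of the $\Pi_\ell$, so \eqref{eq-sob} follows from the Cauchy-Schwarz inequality. We extend $B_w$ by continuity.
\end{proof}

\begin{lemma}\label{lem-grad}
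Assume \emph{(A1)}, $p\in L^2$ and $q\in H^1$. Then $P\in C^2(U)$ and $\nabla P(u)=B_w(p,q)$ with $w=-\chi\nabla_u\theta$. Moreover $\|P\|_{C^2}\le C\|p\|_{L^2}\|q\|_{H^1}$, also for signed $p$ and $q$.
\end{lemma}
\begin{proof}
For smooth $p,q$, the first formula is the usual derivative of an integral over a moving domain. Differentiate it again in $u$. A derivative falling on the Dirac factor $\delta_0(\vartheta)$ is rewritten by means of
\[
\delta_0'(\vartheta)=|\nabla_y\vartheta|^{-2}\,\nabla_y\vartheta\cdot\nabla_y[\delta_0(\vartheta)]\,,
\]
and we integrate by parts in $y$. The result is a finite sum of terms $B_{w'}(p,q)$ and $B_{w''}(p,\partial q)$, which are bounded by \eqref{eq-sob} with $s=0$. Approximation by smooth functions completes the proof.
\end{proof}

\section{Stochastic Estimates of the Gradient}\label{sec-4}
In this section we assume (A1) and (A2). We fix $u$ and one component of $w$, and estimate $B=B_w(p,q)$. The $d$ components are treated in parallel. Since $\|\Pi_\ell p\|_2\le CN^{-a}$ and $\|\Pi_\ell q\|_2\le CN^{-b}$, Lemma~\ref{lem-dec} gives
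\begin{equation}\label{eq-tail}
\sum_{\ell'>\ell}\Big(|\scal{p}{S_{\ell'}q}|+|\scal{p}{T_{\ell'}q}|\Big)\le CN^{-a-b-\varrho/2}\,,\qquad N=2^\ell\,.
\end{equation}

\subsection{Convolution with Recombination}\label{sec-recomb}
Store $K$ samples and form
\begin{equation}\label{eq-recomb}
\frac1{K^2}\sum_{i,i'\le K}w(X_i,Y_{i'})\,h_\ell\big(\vartheta(X_i,Y_{i'})\big)\,.
\end{equation}
For $K=1$, this is the convolution estimate of \cite{acv} with a kernel of higher order.

\begin{lemma}\label{lem-recomb}
Let $K\le n$ and $N=2^\ell$. The average of \eqref{eq-recomb} over $\lfloor n/K\rfloor$ independent batches has MSE at most $C\big(n^{-1}+N/(nK)+N^{-2a-2b-\varrho}\big)$.
\end{lemma}
\begin{proof}
The bias is bounded by \eqref{eq-tail}. Both densities are bounded and both partial gradients of $\vartheta$ are nonzero on the support of $w$. By the coarea formula, each term of \eqref{eq-recomb} therefore has second moment at most $CN$, and its conditional expectations given $X_i$ or given $Y_{i'}$ are bounded by $C$. Two terms with no common variable are independent. The variance of \eqref{eq-recomb} is thus at most $C(1/K+N/K^2)$.
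\end{proof}

\subsection{Sketching}
When $a>0$, memory is better spent on running sums than on raw samples. For $\ell\ge1$, write a real singular value decomposition
\[
S_\ell=\sum_is_i\,\varphi_i\otimes\psi_i\,,\qquad s_1\ge s_2\ge\dots>0\,.
\]
It depends on $u$ and $\theta$ but not on the laws. Its rank is at most $CN^{m_1}$. We split it into at most $C\ell$ \emph{pieces}, the piece of size $D=2^k$ consisting of the indices $D\le i<2D$. We use the same list of sizes for all $u$, allowing empty pieces. By \eqref{eq-dec}, the largest singular value $s$ in a piece satisfies
\begin{equation}\label{eq-s}
s\le C\,,\qquad s^2D\le CN\,.
\end{equation}
The contribution of the piece to $B$ is $\mu=\sum_is_i\scal{p}{\varphi_i}\scal{q}{\psi_i}$.

To estimate $\mu$, draw a vector $(g_i)$ of four-wise independent uniform signs. This takes $\mathrm O(\ell)$ random bits \cite{ams}. Read $t=\lceil DN^{2a}\rceil$ samples and form the product of two running averages,
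\begin{equation}\label{eq-sketch}
\Big(\frac1t\sum_{r\le t}\sum_ig_i\,\varphi_i(X_r)\Big)\Big(\frac1t\sum_{r\le t}\sum_ig_i\,s_i\,\psi_i(Y_r)\Big)\,.
\end{equation}
Let $\widehat\mu$ be the mean of $K$ such products, computed from the same samples with independent sign vectors.

\begin{lemma}\label{lem-sketch}
Put $V_\ell=N^{-2a}(1+N/K)$. Then
\[
\EE\widehat\mu=\mu\,,\qquad t\,\var\,\widehat\mu\le CV_\ell\,,\qquad t\mu^2\le CN^{1-2b}\,.
\]
\end{lemma}
\begin{proof}
Let $\mathbf p=(\scal{p}{\varphi_i})_i$, $\mathbf q=(\scal{q}{\psi_i})_i$, $\mathbf S=\mathrm{diag}(s_i)$ and $\eta=N^{-2a}$. The singular functions lie in the range of $\Pi_\ell$, so $|\mathbf p|^2\le C\eta$ and $|\mathbf q|^2\le CN^{-2b}\le C\eta$. As $t\le2D/\eta$, \eqref{eq-s} gives the bound on $t\mu^2$.

The empirical versions $\widehat{\mathbf p}$ and $\widehat{\mathbf q}$ are independent and unbiased. Their covariance matrices are at most $(L/t)I$, because the densities are bounded by $L$ and the singular functions are orthonormal. Since $D/t\le\eta$, it follows that $\EE|\widehat{\mathbf p}|^2\le C\eta$, $\EE|\widehat{\mathbf q}|^2\le C\eta$, and
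\[
\var\scal{\widehat{\mathbf p}}{\mathbf S\widehat{\mathbf q}}\le Cs^2\Big(\frac\eta t+\frac D{t^2}\Big)\le\frac{Cs^2\eta}{t}\,.
\]
Given the samples, \eqref{eq-sketch} has mean $\scal{\widehat{\mathbf p}}{\mathbf S\widehat{\mathbf q}}$. By four-wise independence, its conditional variance is at most $2s^2|\widehat{\mathbf p}|^2|\widehat{\mathbf q}|^2$. Therefore
\[
t\,\var\,\widehat\mu\le Cs^2\big(\eta+t\eta^2/K\big)\le C\eta\big(s^2+s^2D/K\big)\,,
\]
and \eqref{eq-s} concludes.
\end{proof}

\begin{proposition}\label{prop-est}
For all $n,K\ge1$ and $z\in\ZZ$, there is an estimate of $\Psi(z)$ which reads at most $n$ samples, retains $\mathrm O(K)$ real numbers and $\mathrm O(K\log(2nK))$ random bits, and has MSE at most $C\mathcal E(n,K)$, where
\[
\mathcal E(n,K)=n^{-1}+(nK)^{-\kappa}\log^4(2nK)\,.
\]
\end{proposition}
\begin{proof}
Sample means estimate $\nabla J(u)$, $P(u)$ and $\scal{p}{S_0q}$ with MSE $\mathrm O(1/n)$. Let $N_*=2^{\ell_*}$ be the smallest power of two, with $\ell_*\ge1$, such that $N_*^{2b+\varrho+1}\ge nK$. Then $N_*^{-2a-2b-\varrho}$ and $N_*^{1-2a}/(nK)$ are both of order $(nK)^{-\kappa}$.

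If $a=0$ and $K\le n$, apply Lemma~\ref{lem-recomb} with $\ell=\ell_*$. If $a=0$ and $K>n$, replace $K$ by $n$; the MSE is then $\mathrm O(1/n)$ because $\kappa>1/2$.

Let now $a>0$. We ignore the levels above $\ell_*$, which by \eqref{eq-tail} costs a squared bias $\mathrm O((nK)^{-\kappa})$. Define $\Sigma=1+\sum\sqrt{V_\ell}$, where the sum runs over all pieces of levels $1\le\ell\le\ell_*$. Give each piece of level $\ell$ the budget $n_\ell=n\sqrt{V_\ell}/\Sigma$, and process the pieces one after the other on fresh samples.

If $n_\ell\ge t$, average $\lfloor n_\ell/t\rfloor$ independent copies of $\widehat\mu$. The variance is at most $CV_\ell/n_\ell=C\Sigma\sqrt{V_\ell}/n$. These variances add up to at most $C\Sigma^2/n$.

If $n_\ell<t$, omit the piece. Since $\sqrt{V_\ell}\ge N^{-b}$, Lemma~\ref{lem-sketch} gives
\[
\mu^2\le CN^{1-2b}/n_\ell\le CN^{1-b}\,\Sigma/n\,.
\]
As $b>1$, the omitted terms add up to at most $C\sqrt{\Sigma/n}$ in absolute value.

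The MSE is therefore at most $C\big(\Sigma^2/n+(nK)^{-\kappa}\big)$, and
\[
\Sigma\le1+C\sum_{\ell\le\ell_*}\ell\,\big(2^{-a\ell}+2^{(1/2-a)\ell}K^{-1/2}\big)\,.
\]
For $a>1/2$ this is bounded. For $0<a\le1/2$ it is at most $C+C\ell_*^2N_*^{1/2-a}K^{-1/2}$. Both cases give the result.
\end{proof}

\subsection{An Unbiased Estimate}
\begin{theorem}\label{th-unb}
Assume \emph{(A1)} and \emph{(A2)} with $a>1/2$. There is an estimate of $\nabla P(u)$, defined without reference to $p$ and $q$, which is exactly unbiased. Its variance and its expected number of samples are bounded uniformly in $u$, $p$ and $q$. Apart from a random index, a counter and a seed, it retains $\mathrm O(d)$ real numbers.
\end{theorem}
\begin{proof}
Take $K=1$. Since $a>1/2$, the sum of $N^{1/2-a}$ over all pieces of all levels is finite. Draw one piece at random, with probability $r$ proportional to $N^{1/2-a}/t$, and return
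\[
S_0(X,Y)+\widehat\mu/r\,,
\]
where $(X,Y)$ is one more sample. By Lemma~\ref{lem-sketch}, $\EE\widehat\mu^2\le CN^{1-2a}/t$. The second moment of $\widehat\mu/r$ is thus
\[
\sum_{\text{pieces}}\frac{\EE\widehat\mu^2}{r}\le C\sum_{\text{pieces}}N^{1/2-a}<\infty\,.
\]
The expected number of samples is $1+\sum rt\le1+C\sum N^{1/2-a}$. The mean is $\scal{p}{S_0q}+\sum\mu=B$, by Lemma~\ref{lem-dec}.
\end{proof}

\section{Convergence Analysis}\label{sec-5}
\subsection{One Step of the Arrow-Hurwicz Algorithm}
Given an estimate $\psi$ of $\Psi(z)$, the algorithm moves from $z$ to
\begin{equation}\label{eq-ah}
z^+=\mathrm{proj}_{\ZZ}(z-\varepsilon\psi)\,.
\end{equation}
The next lemma uses the classical device of a Lyapunov function with a primal-dual cross term. We cut this term off so that the projection does no harm.

\begin{lemma}\label{lem-lyap}
Assume \emph{(A1)--(A3)}. There are constants $c_0,\varepsilon_0>0$ and a smooth function $\VV$, with $\frac14|z-z^\sharp|^2\le\VV(z)\le|z-z^\sharp|^2$, such that for $z\in\ZZ$ and $0<\varepsilon\le\varepsilon_0$,
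\[
\EE\VV(z^+)\le(1-c_0\varepsilon)\VV(z)+C\varepsilon\,|\EE\psi-\Psi(z)|^2+C\varepsilon^2\,\EE|\psi-\Psi(z)|^2\,.
\]
\end{lemma}
\begin{proof}
Put $e_u=u-u^\sharp$, $e_\lambda=\lambda-\lambda^\sharp$ and $G=\nabla P(u^\sharp)$. Let $\gamma(u)$ be $\scal{G}{e_u}$ multiplied by a fixed cutoff which equals $1$ near $e_u=0$ and is supported in $|e_u|<\delta$. For a small constant $\nu>0$, set
\[
\VV(z)=\tfrac12|z-z^\sharp|^2-\nu\,e_\lambda\gamma(u)\,.
\]
The two-sided bound on $\VV$ holds if $\nu$ is small.

Projection does not increase $\VV$. Indeed, if $u\notin U$, then $\gamma$ vanishes at $u$ and at its projection. If $\lambda\notin\Lambda$, then $\partial_\lambda\VV=e_\lambda-\nu\gamma$ has the sign of $e_\lambda$ between $\lambda$ and its projection, since $|e_\lambda|\ge\delta$ there.

Write $\Psi=(\Psi_u,\Psi_\lambda)$. By strong convexity, and because $\mathcal L(u^\sharp,\cdot)$ is constant,
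\[
\scal{z-z^\sharp}{\Psi(z)}\ge\mathcal L(u,\lambda^\sharp)-\mathcal L(u^\sharp,\lambda)+\tfrac\delta2|e_u|^2\ge\delta|e_u|^2\,.
\]
On $\ZZ$, Lemma~\ref{lem-grad} gives $\Psi_u=-e_\lambda G+\mathrm O(|e_u|)$ and $\Psi_\lambda=\mathrm O(|e_u|)$. Also $\nabla\gamma=G+\mathrm O(|e_u|)$ and $\gamma=\mathrm O(|e_u|)$. Hence
\[
-e_\lambda\scal{\nabla\gamma}{\Psi_u}-\gamma\Psi_\lambda\ge\tfrac12\delta^2e_\lambda^2-C|e_u|^2\,.
\]
For $\nu$ small we obtain $\scal{\nabla\VV}{\Psi}\ge c\VV$ on $\ZZ$.

Since $\gamma$ has bounded derivatives and $\lambda\in\Lambda$,
\[
\VV(z-\varepsilon\psi)\le\VV(z)-\varepsilon\scal{\nabla\VV(z)}{\psi}+C\varepsilon^2|\psi|^2\,.
\]
Take expectations, use $|\nabla\VV|^2+|\Psi|^2\le C\VV$, and apply Young's inequality to the bias term.
\end{proof}

\subsection{Convergence Rate}
\begin{theorem}\label{th-upper}
Assume \emph{(A1)}. For $n\ge2$ and $C\log n\le M\le n$, there is an $M$-bit algorithm of the form \eqref{eq-ah} whose output satisfies, for every $(p,q)\in\QQ$,
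\[
\EE|\widehat u-u^\sharp|^2+\EE|\widehat\lambda-\lambda^\sharp|^2\le C\big(n^{-1}+(nM)^{-\kappa}\log^5n\big)\,.
\]
If $a>1/2$, then \eqref{eq-ah} with the estimate of Theorem~\ref{th-unb} and steps $\varepsilon^k=2/(c_0(k+k_0))$, $k_0$ large, satisfies $\EE|z^k-z^\sharp|^2\le C/k$. It uses $\mathrm O(k)$ samples in expectation.
\end{theorem}
\begin{proof}
The second statement follows by induction from Lemma~\ref{lem-lyap}, since the bias is zero and the variance is bounded. Here $\nabla J$ and $P$ are estimated from one sample.

For the first, take $K=\lfloor M/(C\log n)\rfloor$ and the constant step $\varepsilon_0$. Fix $r\in(1-c_0\varepsilon_0,1)$. Let $k_*$ be the largest integer with $(1-r)r^{k_*-1}n\ge1$; we may assume $n$ large. At iteration $k=1,\dots,k_*$, use Proposition~\ref{prop-est} with $n_k=\lfloor(1-r)r^{k_*-k}n\rfloor$ fresh samples. The total is at most $n$.

The stored real numbers are coordinates of samples, running sums, and the iterate. They are bounded by a power of $n$. For a fixed iterate, each estimate is a Lipschitz function of the others, with a constant bounded by a power of $n$. Keeping $\mathrm O(\log n)$ bits of each, and rounding the iterate to a nearby point of $\ZZ$, therefore changes $\VV$ by $\mathrm O(1/n)$ per iteration. The algorithm then fits in $M$ bits.

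We have $\mathcal E(n_k,K)\le C(n/n_k)\,\mathcal E(n,K)$. This is clear for $\kappa\le1$, and for $\kappa>1$ the function $\mathcal E(n,K)$ is of order $1/n$. Lemma~\ref{lem-lyap} now gives
\[
\EE\VV(z^{k_*})\le Cr^{k_*}+C\sum_{k\le k_*}\Big(\frac{1-c_0\varepsilon_0}{r}\Big)^{k_*-k}\mathcal E(n,K)\le C\,\mathcal E(n,K)\,,
\]
because $r^{k_*}\le C/n$. Substituting the value of $K$ ends the proof.
\end{proof}

\section{A Structural Limit on Recursive Algorithms}\label{sec-6}
Call the problem \emph{nondegenerate} if there is a reference pair $(p_0,q_0)$ of $C^\infty$ densities with the following two properties. We denote its cost, probability function and solution by $J_0$, $P_0$ and $u^0$.
\begin{itemize}
\item It satisfies (A2) and (A3) with constants $L'<L$ and $\delta'>\delta$.
\item There is a point $(\bar x,\bar y)$ with $\theta(u^0,\bar x,\bar y)=\alpha$ and $p_0(\bar x)q_0(\bar y)>0$, at which $\nabla_u\theta$ is not a multiple of $\nabla P_0(u^0)$.
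\end{itemize}
The second property excludes cases such as $d=1$, where the equation $P(u)=\pi$ locates the solution without any gradient. The first example of \S\ref{sec-ex} is nondegenerate for $L$ large and $\delta$ small, since $\nabla_u\theta=(x,-1)$.

\begin{theorem}\label{th-lower}
Assume \emph{(A1)} with $\varrho=m_1-1$. Let $b>m_1$, and let the problem be nondegenerate. For $n$ large enough and $1\le M\le n$,
\[
R(n,M)\ge c\big(n^{-1}+(nM\log^3n)^{-\kappa}\big)\,.
\]
\end{theorem}

We first prove an information inequality for an auxiliary stream, and then embed that stream in problem~\eqref{eq-pb}.

\subsection{An Information Inequality}
Let $D\ge2$ be a power of two, and let $\sigma\in\{-1,1\}^D$ be hidden. Let $v(y)\in\RR^D$ satisfy
\begin{equation}\label{eq-v}
|v(y)|\le1\,,\qquad\int v(y)v(y)^\top q_0(y)\,dy\preceq I/D\,,
\end{equation}
and let $0\le\tau\le1/D$. At each step $t$, independently of the other steps, an algorithm receives two independent observations.
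\begin{enumerate}
\item A random set $R_t\subset\{1,\dots,D\}$, containing each index independently with probability $1/D$, together with the signs $\sigma_i$, $i\in R_t$.
\item A point $Y_t$ with density $q_0$, and a sign $\epsilon_t$ with $\EE(\epsilon_t\mid Y_t)=\tau\scal{v(Y_t)}{\sigma}$.
\end{enumerate}
Let $\PP_{\sigma,\tau}$ be the law of $(\mem_n,\omega)$, and let $\KL$ be the Kullback-Leibler divergence.

\begin{proposition}\label{prop-info}
For every $M$-bit algorithm, with $\sigma$ uniformly distributed,
\[
\EE_\sigma\,\KL(\PP_{\sigma,\tau}\,\|\,\PP_{\sigma,0})\le C\,\tau^2M\,\lceil n/D\rceil\log^3D\,.
\]
\end{proposition}
\begin{proof}
By conditioning on $\omega$, we may assume that the algorithm is deterministic.

We shall use the following standard fact. Suppose that $\EE e^{\scal{c}{\zeta}}\le e^{s|c|^2/2}$ for all vectors $c$, and that $\mem$ takes at most $2^M$ values. Then
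\begin{equation}\label{eq-level}
\EE\,|\EE(\zeta\mid\mem)|^2\le2sM\,.
\end{equation}
Indeed, consider a value of $\mem$ with probability $r$ and conditional mean $\bar\zeta$. Jensen's inequality gives $re^{\scal{c}{\bar\zeta}}\le e^{s|c|^2/2}$. The choice $c=\bar\zeta/s$ yields $|\bar\zeta|^2\le2s\log(1/r)$, and we average.

\medskip\noindent\emph{Step 1: reduction to one block.}
Cut the stream into blocks of length $D$, adding idle steps to the last one. Apply the chain rule to the states at the ends of the blocks. It suffices to bound, for each block, the $\chi^2$ divergence between the two laws of its final state, maximized over the initial state $\mem_0$ and then averaged over $\sigma$. Number the steps of the block $1,\dots,D$. From now on, expectations are taken under $\tau=0$, with $\sigma$ and $\mem_0$ fixed unless stated otherwise.

For an interval $I$ of steps, put $A_I=\sum_{t\in I}\epsilon_tv(Y_t)$. Write $A$ when $I$ is the whole block, and let $F=\scal{A}{\sigma}$. The likelihood ratio of the observations is
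\[
\prod_t\big(1+\tau\epsilon_t\scal{v(Y_t)}{\sigma}\big)=1+\tau F+F'\,.
\]
By \eqref{eq-v} and orthogonality, $\EE F'^2\le(1+\tau^2)^D-1-D\tau^2\le D^2\tau^4\le\tau^2$. The $\chi^2$ divergence is thus at most $2\tau^2\big(1+\EE[\EE(F\mid\mem_D)^2]\big)$. It remains to prove
\begin{equation}\label{eq-goal}
\EE_\sigma\max_{\mem_0}\EE\big[\EE(F\mid\mem_D)^2\big]\le CM\log^3D\,.
\end{equation}

\medskip\noindent\emph{Step 2: reweighting the unrevealed signs.}
Let $W_I\in\RR^D$ have coordinates
\[
W_{I,i}=(1-1/D)^{-|I|}\,\mathbf 1\{i\notin R_t\text{ for all }t\in I\}\,.
\]
They are independent and lie in $[0,4]$. Each has mean $1$, second moment at most $4$, and variance $(1-1/D)^{-|I|}-1\le3|I|/D$. With $\odot$ denoting the coordinatewise product, set
\[
\zeta_I=\sigma\odot W_I\odot A_I\,,\qquad\zeta'_I=W_I-\mathbf 1\,,\qquad H_I=\scal{\zeta_I}{\mathbf 1}\,.
\]
The vectors $\zeta_I$ and $\zeta'_I$ are centered, and their covariance matrices are at most $4|I|/D$ times the identity.

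For any $\mem$ with at most $2^M$ values, we claim that
\begin{equation}\label{eq-three}
\EE\,|\EE(\zeta\mid\mem)|^2\le CM\log D\qquad\text{for }\zeta\in\{A_I,\zeta_I,\zeta'_I\}\,.
\end{equation}
For $\zeta'_I$, this follows from Hoeffding's lemma and \eqref{eq-level}. For the other two, condition further on all the $Y_t$ and $R_t$, which can only increase the left-hand side. The vector is then a sum with independent random signs, and \eqref{eq-level} applies with $s=16\|\sum_tv(Y_t)v(Y_t)^\top\|$. The matrix Chernoff bound \cite[Th.~5.1.1]{tropp} states that independent positive semidefinite $D\times D$ matrices $G_t$ of norm at most $1$ satisfy $\EE\|\sum G_t\|\le(e-1)\|\sum\EE G_t\|+\log D$. With \eqref{eq-v}, this gives $\EE s\le C\log D$ and proves the claim.

If $I$ has a first half $I_1$ and a second half $I_2$, then $W_I=W_{I_1}\odot W_{I_2}$. Hence
\[
H_I=H_{I_1}+H_{I_2}+\Gamma_I\,,\qquad\Gamma_I=\scal{\zeta_{I_1}}{\zeta'_{I_2}}+\scal{\zeta'_{I_1}}{\zeta_{I_2}}\,.
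\]
Sum this identity over all dyadic intervals of length at least $2$. Writing $H$ for the term of the whole block, we get
\begin{equation}\label{eq-split}
F=H-\sum_I\Gamma_I-F''\,,\qquad F''=\sum_t\epsilon_t\scal{\sigma\odot v(Y_t)}{\zeta'_{\{t\}}}\,.
\end{equation}
Here $\EE F''^2\le D/(D-1)\le2$.

\medskip\noindent\emph{Step 3: the cross terms.}
Fix a length $2l$, and let $\mathcal G$ be generated by the states at the multiples of $l$. Prescribing these states imposes a separate condition on the observations of each interval of length $l$. These intervals therefore remain independent given $\mathcal G$, and the conditional law of each depends only on the states at its two ends.

Consequently, each of the two products $\scal{\zeta_1}{\zeta_2}$ in $\Gamma_I$ has conditional expectation $\scal{\bar\zeta_1}{\bar\zeta_2}$, where $\bar\zeta_i$ is the mean of $\zeta_i$ given the states at the ends of $I_i$. The vector $\zeta_2$ is independent of everything before $I_2$, and in particular of $\bar\zeta_1$. Use Jensen's inequality, the covariance bound, and then \eqref{eq-three} conditionally on the state at the start of $I$:
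\[
\EE\scal{\bar\zeta_1}{\bar\zeta_2}^2\le\EE\scal{\bar\zeta_1}{\zeta_2}^2\le\frac{4l}{D}\,\EE|\bar\zeta_1|^2\le\frac{Cl}{D}\,M\log D\,.
\]
The variable $\EE(\Gamma_I\mid\mathcal G)$ is a function of the states at the start, middle and end of $I$, and it is centered given the states up to the start of $I$. These variables are thus orthogonal as $I$ ranges over the $D/(2l)$ dyadic intervals of length $2l$. Their sum has second moment at most $CM\log D$.

The final state $\mem_D$ is $\mathcal G$-measurable, and there are $\log_2D$ lengths. By the triangle inequality, for every $\sigma$ and $\mem_0$,
\[
\EE\Big[\EE\Big(\sum_I\Gamma_I\Bigm|\mem_D\Big)^2\Big]\le CM\log^3D\,.
\]

\medskip\noindent\emph{Step 4: the term $H$.}
Condition on $\mathcal R=(R_t)_{t\le D}$. Let $\tilde\sigma$ be $\sigma$ with its revealed coordinates replaced by $0$. Then $H=(1-1/D)^{-D}\scal{\tilde\sigma}{A}$. Put
\[
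\bar A=\EE(A\mid\mem_D,\mathcal R)\,,\qquad Q=\EE(\bar A\bar A^\top\mid\mathcal R)\,.
\]
We have $0\preceq Q\preceq I$. The proof of \eqref{eq-three}, with $\mathcal R$ fixed, gives $\mathrm{tr}\,Q\le CM\log D$. Moreover
\[
\EE\big[\EE(H\mid\mem_D)^2\big]\le16\,\EE\,\tilde\sigma^\top Q\tilde\sigma\,.
\]
The matrix $Q$ depends only on $\mem_0$, on $\mathcal R$ and on the revealed signs. Let now $\sigma$ be random. Given $\mathcal R$ and the revealed signs, the other signs are independent and uniform. For a standard Gaussian vector $g$, averaging over these signs gives
\[
\EE e^{\tilde\sigma^\top Q\tilde\sigma/4}=\EE e^{\scal{Q^{1/2}g}{\tilde\sigma}/\sqrt2}\le\EE e^{g^\top Qg/4}=\det(I-Q/2)^{-1/2}\le e^{\mathrm{tr}\,Q/2}\,.
\]
There are at most $2^M$ initial states. By Jensen's inequality,
\[
\EE\max_{\mem_0}\tilde\sigma^\top Q\tilde\sigma\le4\log\sum_{\mem_0}\EE e^{\tilde\sigma^\top Q\tilde\sigma/4}\le CM\log D\,.
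\]
Together with \eqref{eq-split} and Step~3, this proves \eqref{eq-goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{th-lower}}
Write $m=m_1=\varrho+1$. Choose a unit vector $e$ orthogonal to $\nabla P_0(u^0)$ such that $\partial_e\theta(u^0,\bar x,\bar y)\ne0$. Let $B=B_w$ be taken at $u=u^0$ with $w=-\chi\,\partial_e\theta$. For any pair in $\QQ$ we have $\partial_eP(u^0)=B(p,q)$, and $B(p_0,q_0)=0$.

\medskip\noindent\emph{Step 1: the perturbations.}
Fix an even integer $k>a+b+\varrho$, and put $k'=k-\varrho/2$. Let $\phi$ be the $(k/2)$-th power of the Laplacian applied to a smooth radial bump supported in $|x|<1/2$. Normalize it so that $\|\phi\|_\infty=1$.

Take a small cube $\mathcal C$ of side $s_0$ centered at $\bar x$. Let $N$ be a large power of two, and divide $\mathcal C$ into $D=N^m$ equal cubes with centers $x_i$. Put
\[
\phi_i(x)=\phi\big(N(x-x_i)/s_0\big)\,,\qquad f_c=\sum_ic_i\phi_i\quad(c\in\RR^D)\,.
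\]
We have $\|f_c\|_{H^s}\le CN^s|c|/\sqrt D$ for $|s|\le k$. For $s=k$ this follows from the disjointness of the supports, for $s=-k$ from the definition of $\phi$, and in between from interpolation.

Define $G_i(y)$ by $B(\phi_i,g)=\int G_i\,g$, and set $v_i=c_1N^{\varrho/2}G_i$ for a small constant $c_1$. By \eqref{eq-sob},
\begin{equation}\label{eq-vs}
\|\scal{v}{c}\|_{H^s}\le Cc_1N^s|c|/\sqrt D\,,\qquad-k'\le s\le k\,.
\end{equation}
The number $G_i(y)$ is an integral of $\phi_i$ over the hypersurface $\vartheta(\cdot,y)=0$. Hence $|G_i|\le CN^{-\varrho}$, and at most $CN^\varrho$ of the $G_i(y)$ are nonzero for any given $y$. This and \eqref{eq-vs} with $s=0$ show that \eqref{eq-v} holds if $c_1$ is small.

We also need a lower bound on $v$. Let $\phi^*(s)$ be the integral of $\phi$ over the hyperplane $\{x_1=s\}$. It is not identically zero, because its Fourier transform is the restriction to a line of the nonzero radial function $\widehat\phi$. Rescaling around $x_i$ gives, for $y$ near $\bar y$,
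\[
G_i(y)=\Big(\frac{s_0}N\Big)^{\varrho}\Big[\frac{w}{|\nabla_x\vartheta|}\,\phi^*\Big(\frac{N\vartheta}{s_0|\nabla_x\vartheta|}\Big)+\mathrm O(1/N)\Big]\,,
\]
where $w$, $\vartheta$ and $\nabla_x\vartheta$ are evaluated at $(x_i,y)$. Near $(\bar x,\bar y)$, the functions $w$, $q_0$ and $\nabla_y\vartheta$ do not vanish. For $s_0$ small, the bracket is therefore bounded away from zero on a set of $q_0$-measure at least $c/N$. It follows that $\int G_i^2q_0\ge cN^{-2\varrho-1}$, and so $\int|v|^2q_0\ge c_2>0$.

Put $g_\sigma=\scal{v}{\sigma}$ and $\bar g_\sigma=\int g_\sigma q_0$. By \eqref{eq-vs}, $\bar g_\sigma=\mathrm O(N^{-k'})$. The quantity $\int g_\sigma^2q_0$ is at most $1$ by \eqref{eq-v}, and its mean over $\sigma$ is at least $c_2$. Hence, for a proportion at least $c_2/2$ of the vectors $\sigma$,
\begin{equation}\label{eq-good}
\int g_\sigma^2\,q_0\ge c_2/2\,.
\end{equation}
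For a small constant $\varepsilon>0$, define
\[
p_\sigma=p_0+\varepsilon N^{-a}f_\sigma\,,\qquad q_\sigma=q_0\Big(1+\frac\tau2(g_\sigma-\bar g_\sigma)\Big)\,,\qquad\tau=\varepsilon N^{-b}\le1/D\,.
\]
We shall compare the pairs $(p_\sigma,q_0)$ and $(p_\sigma,q_\sigma)$.

\medskip\noindent\emph{Step 2: both pairs belong to $\QQ$.}
We have $\tau|g_\sigma|\le D^{-1/2}$, and $p_0$ is bounded below on $\mathcal C$. With the Sobolev bounds above, this shows that $p_\sigma$ and $q_\sigma$ are densities satisfying (A2), if $\varepsilon$ is small and $N$ is large.

Both $p_\sigma-p_0$ and $q_\sigma-q_0$ are $\mathrm O(N^{-k'})$ in $H^{-k'}$. Since $j$ is smooth, the cost of either pair differs from $J_0$ by $\mathrm O(N^{-k'})$ in $C^2$.

The function $(u,x)\mapsto\int\mathbf 1\{\theta\le\alpha\}\,q_0\,dy$ is smooth by (A1). Hence the probability function of $(p_\sigma,q_0)$ differs from $P_0$ by $\mathrm O(N^{-k'})$ in $C^2$. By Lemma~\ref{lem-grad}, replacing $q_0$ by $q_\sigma$ changes it further by $\mathrm O(\|q_\sigma-q_0\|_{H^1})=\mathrm O(N^{1-b})$ in $C^2$.

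The Jacobian of the reference field at its zero is invertible, because the Hessian of the Lagrangian is positive definite and $\nabla P_0(u^0)\ne0$. By the inverse function theorem, both pairs satisfy (A3) for $N$ large. Moreover the solution for $(p_\sigma,q_0)$ is within $\mathrm O(N^{-k'})$ of $u^0$.

\medskip\noindent\emph{Step 3: the solutions are separated.}
Let $J_1$, $P_1$ and $(u^1,\lambda^1)$ correspond to $(p_\sigma,q_\sigma)$. Expand $B(p_\sigma,q_\sigma)$ by bilinearity. By \eqref{eq-sob}, the terms containing only one perturbation are $\mathrm O(N^{-k'})$. Therefore
\[
\partial_eP_1(u^0)=\frac{\varepsilon^2}{2c_1}\,N^{-a-b-\varrho/2}\int g_\sigma^2\,q_0+\mathrm O(N^{-k'})\,.
\]
On the other hand, $\partial_eJ_1(u^1)=\lambda^1\partial_eP_1(u^1)$ with $\lambda^1\ge\delta$, and $\partial_eJ_0(u^0)=0$. The gradients are Lipschitz, so
\[
|\partial_eP_1(u^0)|\le C|u^1-u^0|+\mathrm O(N^{-k'})\,.
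\]
Recall that $k'>a+b+\varrho/2$. Whenever \eqref{eq-good} holds and $N$ is large, the solutions for the two pairs are thus at distance at least $cN^{-a-b-\varrho/2}$.

\medskip\noindent\emph{Step 4: simulation from the auxiliary stream.}
Choose a constant $\gamma>0$ with $\gamma\le p_0$ on $\mathcal C$ and $\gamma|\mathcal C|\le1/2$, and take $\varepsilon\le\gamma$. Then $p_\sigma$ is a mixture of two laws. The first does not depend on $\sigma$. The second has weight $\gamma|\mathcal C|$ and consists in choosing a uniform index $i$ and drawing from the density proportional to $\gamma+\varepsilon N^{-a}\sigma_i\phi_i$ on the $i$-th cube.

The set $R_t$ is nonempty with probability greater than $1/2$, and a random element of it is then uniform. The first observation of the auxiliary stream therefore suffices to simulate a draw from $p_\sigma$, without knowledge of $\sigma$.

From the second observation, output $Y_t$ if $\epsilon_t=1$, and a fresh draw from $q_0$ otherwise. The output has density $q_\sigma$ when the parameter of the stream is $\tau$, and $q_0$ when it is $0$. Neither simulation uses any memory. Proposition~\ref{prop-info} thus applies to every $M$-bit algorithm for \eqref{eq-pb}.

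\medskip\noindent\emph{Step 5: conclusion.}
We use the two-point inequality \cite[Th.~2.2]{tsy}. If two parameter values are at distance $\Delta$, and the divergence between the corresponding laws of the observation is at most $K_0$, then every estimator has MSE at least $\Delta^2e^{-K_0}/16$ for one of them.

Let $N$ be the smallest power of two with $N^{2b+m}\ge nM\log^3n$. As $M\le n$ and $b>m$, we have $D\le n$ for $n$ large. Proposition~\ref{prop-info} bounds the mean divergence by
\[
CN^{-2b-m}\,nM\log^3n\le C\,.
\]
By Markov's inequality, some $\sigma$ satisfying \eqref{eq-good} has a divergence bounded by a constant. Hence
\[
R(n,M)\ge cN^{-2a-2b-\varrho}\ge c\,(nM\log^3n)^{-\kappa}\,.
\]

For the term $1/n$, fix one large $N$ and one $\sigma$ satisfying \eqref{eq-good}. By the argument of Step~2, the pairs $(p_\sigma,(1-t)q_0+tq_\sigma)$, $0\le t\le1$, all belong to $\QQ$. Divide $[0,1]$ into $\lceil\sqrt n\rceil$ equal intervals. By Step~3, the solutions at the ends of one of them are at distance at least $c/\sqrt n$. The divergence between the corresponding laws of $n$ samples is bounded, because $q_\sigma/q_0$ is bounded above and below. The two-point inequality gives $R(n,M)\ge c/n$.\qed

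\subsection{Application to the Example}
Consider the first example of \S\ref{sec-ex} with $a=0$ and $b=2$. One density is merely bounded, and the other has two square integrable derivatives. Then $\kappa=4/5$ and, up to logarithmic factors,
\[
R(n,M)\asymp n^{-1}+(nM)^{-4/5}\qquad(C\log n\le M\le n)\,.
\]
The exponent of \cite{acv} cannot be improved by any algorithm with polylogarithmic memory, even one that exploits independence. By contrast, recombining batches of $n^{1/4}$ samples as in \eqref{eq-recomb} gives the rate $1/n$.

\begin{remark}
In general, under the assumptions of Theorem~\ref{th-lower} and for $a<1/2$, the number of bits needed for the rate $1/n$ is $n^{(1-2a)/(2a+2b+\varrho)}$, up to logarithmic factors. Curvature reduces this requirement, but it does not move the threshold $a=1/2$.
\end{remark}

\section{Conclusions}
Under (A1)--(A3), two independent noise sources are enough to solve a probability constrained problem at the rate $1/n$ without knowing their laws. If the rougher density has more than half a derivative, this is achieved by a stochastic gradient algorithm with an unbiased estimate. Below half a derivative, and under the assumptions of Theorem~\ref{th-lower}, memory growing as a power of $n$ is unavoidable, although the problem is smooth and of fixed dimension.

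Our results have several limitations. The two bounds in \eqref{eq-main} differ by logarithmic factors. The lower bound is a worst-case statement over $\QQ$, and we have not proved it when $\varrho<m_1-1$ or $b\le m_1$. The algorithms use the orders $a$ and $b$. The estimate \eqref{eq-recomb} is simple to implement, but \eqref{eq-sketch} relies on singular value decompositions whose time and workspace are not counted in our model, and we report no numerical experiments. Joint constraints, several passes over the data, and the possible gain from three or more independent sources remain to be studied.

\end{document}
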